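# Best bases for ϵ-Henig proper efficiency in real ordered linear spaces

Claude

*Autonomous unpublished manuscript*

**Abstract** The ϵ-Henig properly efficient points of a set depend on a base of the ordering cone. We ask whether there is a best base, one that yields every point obtainable from any other base. Firstly, best bases are characterized by scalarization. Secondly, we prove that a closed convex cone with a base in a Banach space has a best base iff it has a compact base, and has a base that is best for convex sets iff it has a weakly compact base. The proof rests on a strengthening of James's theorem. Finally, we treat vectorially closed convex cones with a base and nonempty algebraic interior in linear spaces. For these cones, the choice of base is immaterial for all sets only in finite dimension, and no best base exists in dimension $\aleph_0$. In dimension $\aleph_1$, however, we construct such a cone and a base for which ϵ-Henig, ϵ-global and ϵ-Benson proper efficiency coincide on every set.

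**Keywords** ϵ-Henig proper efficiency · Base of a cone · Scalarization · James's theorem · Vector closure

**Mathematics Subject Classification** 90C29 · 90C48 · 46B10 · 46A40

## 1 Introduction

Proper efficiency discards efficient points with unbounded trade-offs. The notions of Benson [1] and Henig [2] agree for closed pointed convex cones in finite dimension. In infinite dimension, Henig's idea has two forms. The global form admits any convex cone that dilates the ordering cone $C$. The other form, used by Borwein and Zhuang [3], admits only the cones generated by neighbourhoods of a given base $B$ of $C$. Comparisons of these notions, under compactness or separation assumptions, can be found in [4–6]. Some authors remove the dependence on $B$ by taking the union or the intersection over all bases [7, 8].

Zhou, Yang and Peng [9] carried the second form over to approximate solutions in linear spaces. They fixed a base $B$ and obtained the inclusions
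$$\epsilon\text{-HE}(K,B)\subseteq \epsilon\text{-GPE}(K,C)\subseteq \epsilon\text{-BE}(K,C). \tag{1}$$
Their necessary scalarization condition produces a functional bounded away from zero on $B$. Their sufficient condition starts from any strictly positive functional, and its proof replaces $B$ by a new base adapted to that functional. This raises a question: *can the base be chosen once, so that it never has to be replaced?* Equivalently, when is the first inclusion in (1) an equality for all sets, or for all convex sets?

A compact base is easily seen to suffice, and a weakly compact one suffices for convex sets. As far as we know, the only converse in the literature follows from work of Casini and Miglierina [10] (see also [11, Proposition 4.4]). It concerns bounded bases, for which James's theorem applies directly. Many familiar cones have no bounded base. Moreover, moving a base away from the origin can only enlarge $\epsilon\text{-HE}(K,B)$, so the natural candidates for a best base are unbounded.

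We prove both converses for all bases of closed cones in Banach spaces. We then show that they fail in the algebraic setting of [9], even for vectorially closed cones with nonempty algebraic interior, and that $\aleph_1$ is the least dimension in which such a cone gives a counterexample.

Section 2 collects definitions and known results. Section 3 characterizes best bases. Section 4 deals with Banach spaces, and Sect. 5 with linear spaces.

## 2 Preliminaries

Let $Y$ be a real Hausdorff locally convex space with continuous dual $Y^*$. Let $\mathcal V$ be the family of balanced convex neighbourhoods of $0$, and let $C\neq\{0\}$ be a pointed convex cone. Write $\operatorname{cone}(K):=\{\lambda y \mid y\in K,\ \lambda\ge0\}$. The sets $C^+$ and $C^{+i}$ consist of the $\varphi\in Y^*$ that are nonnegative on $C$ and positive on $C\setminus\{0\}$, respectively.

A linear space without a given topology is equipped with its finest locally convex topology. Then $\mathcal V$ consists of all balanced, absorbent and convex sets, and $Y^*$ is the algebraic dual. The interior of a convex set is its algebraic interior, denoted by $\operatorname{cor}$. In this case the definitions below are those of [9].

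**Definition 2.1** [9] A convex set $B$ is a *base* of $C$ iff $C=\operatorname{cone}(B)$ and $0\notin B+V$ for some $V\in\mathcal V$. Write $B^{st}:=\{\varphi\in Y^*\mid \inf_B\varphi>0\}$.

By separation, a convex set $B$ with $\operatorname{cone}(B)=C$ is a base iff $B^{st}\ne\emptyset$. Clearly $B^{st}\subseteq C^{+i}$. Each $\varphi\in C^{+i}$ defines the *flat* base $B_\varphi:=\{c\in C\mid\varphi(c)=1\}$, but a base need not be flat. Throughout, we assume that $C$ has a base.

**Definition 2.2** [9] Let $\bar y\in K\subseteq Y$, $\epsilon\in C$ and $z:=\bar y-\epsilon$.

(i) $\bar y\in\epsilon\text{-HE}(K,B)$ iff there is $V\in\mathcal V$ with $0\notin B+V$ and $\operatorname{cone}(K-z)\cap(-\operatorname{cone}(B+V))=\{0\}$. Equivalently, $\operatorname{cone}(K-z)\cap(-(B+V))=\emptyset$ for some $V\in\mathcal V$.

(ii) $\bar y\in\epsilon\text{-GPE}(K,C)$ iff there is a pointed convex cone $C'$ with $C\setminus\{0\}\subseteq\operatorname{int}(C')$ and $(K-z)\cap(-C'\setminus\{0\})=\emptyset$.

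(iii) In a linear space, $\bar y\in\epsilon\text{-BE}(K,C)$ iff $\operatorname{vcl}(\operatorname{cone}(K+C-z))\cap(-C)=\{0\}$.

Here $y\in\operatorname{vcl}(M)$ means that $y+\lambda_ny'\in M$ for some $y'\in Y$ and some positive $\lambda_n\to0$. The set $M$ is *vectorially closed* iff $\operatorname{vcl}(M)=M$.

We use the following classical results.

**Lemma 2.1** (Bishop–Phelps; see [12]) *Let $M$ be a closed convex set in a Banach space $Y$. Suppose that $x\in M$, $f\in Y^*$, $\rho>0$ and $f(x)\ge\sup_Mf-\rho^2$. Then there are $x_1\in M$ and $f_1\in Y^*$ with $f_1(x_1)=\sup_Mf_1$, $\|x_1-x\|\le\rho$ and $\|f_1-f\|\le\rho$.*

**Lemma 2.2** (James [13]) *A closed bounded convex set in a Banach space is weakly compact if every continuous linear functional attains its supremum on it.*

**Lemma 2.3** (Grothendieck [14]) *If $D$ is a weakly compact set in a Banach space $Y$, then every bounded sequence in $Y^*$ has a subsequence converging pointwise on $D$ to an element of $Y^*$.*

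Indeed, the restrictions to $D$ of the elements of a dual ball form a bounded, pointwise compact set of continuous functions on $(D,\text{weak})$. Such a set is pointwise sequentially compact.

**Lemma 2.4** (Josefson–Nissenzweig; see [15]) *The dual of an infinite-dimensional normed space contains a weak\* null sequence of norm-one functionals.*

**Lemma 2.5** (Krein; see [16]) *Let $E$ be a subspace of $Y$ meeting $\operatorname{cor}(C)$. Every linear functional on $E$ that is nonnegative on $C\cap E$ extends to a linear functional on $Y$ that is nonnegative on $C$.*

## 3 Characterization of best bases

Let $\mathcal P$ be the set of continuous, positively homogeneous and superadditive functions $p:Y\to\mathbb R$ that are positive on $C\setminus\{0\}$. Its linear members form $C^{+i}$. The next lemma is a standard use of the scalarizing functional of Gerth and Weidner [17].

**Lemma 3.1** *Let $\bar y\in K$, $\epsilon\in C$ and $z=\bar y-\epsilon$. Consider the condition*
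$$p(z-y)\le0,\quad\forall y\in K. \tag{2}$$

(i) *$\bar y\in\epsilon\text{-GPE}(K,C)$ iff (2) holds for some $p\in\mathcal P$. If $K$ is convex, $p$ can be taken in $C^{+i}$.*

(ii) *$\bar y\in\epsilon\text{-HE}(K,B)$ iff (2) holds for some $p\in\mathcal P$ with $\inf_Bp>0$.*

*Proof* Let $p\in\mathcal P$ satisfy (2). The cone $C':=\{p>0\}\cup\{0\}$ shows that $\bar y\in\epsilon\text{-GPE}(K,C)$. Suppose also that $t:=\inf_Bp>0$, and choose $V\in\mathcal V$ with $p>-t$ on $V$. Then $p>0$ on $B+V$, whereas $p\le0$ on $-\operatorname{cone}(K-z)$. Hence $\bar y\in\epsilon\text{-HE}(K,B)$.

Conversely, let $C'$ be as in Definition 2.2(ii), and fix $c\in C\setminus\{0\}$. Since $c\in\operatorname{int}(C')$ and $0\notin\operatorname{int}(C')$, the function
$$p(y):=\sup\{t\in\mathbb R\mid y-tc\in C'\}$$
is finite, superlinear and continuous, and $\{p>0\}=\operatorname{int}(C')$. Thus $p\in\mathcal P$ and (2) holds. If $K$ is convex, separating $z-K$ from $\operatorname{int}(C')$ gives a linear $p$.

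For (ii), apply this construction with $C':=\operatorname{cone}(B+V)$ and $c\in V\cap C\setminus\{0\}$. Then $B-c\subseteq C'$, so $p\ge1$ on $B$. □

**Proposition 3.1** *The set $\epsilon\text{-GPE}(K,C)$ is the union of the sets $\epsilon\text{-HE}(K,B)$ over all bases $B$ of $C$.*

*Proof* For $p\in\mathcal P$, the set $\{c\in C\mid p(c)\ge1\}$ is a base on which $p\ge 1$. Apply Lemma 3.1. □

**Definition 3.1** A base $B$ is *best* iff $\epsilon\text{-HE}(K,B')\subseteq\epsilon\text{-HE}(K,B)$ for all bases $B'$, all $K\subseteq Y$ and all $\epsilon\in C$. It is *best for convex sets* iff this holds for all convex $K$.

By Proposition 3.1, these conditions say that $\epsilon\text{-HE}(K,B)=\epsilon\text{-GPE}(K,C)$ for the sets in question.

**Theorem 3.1** *Let $B$ be a base of $C$.*

(i) *$B$ is best iff $\inf_Bp>0$ for every $p\in\mathcal P$.*

(ii) *$B$ is best for convex sets iff $B^{st}=C^{+i}$.*

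*Proof* Sufficiency follows from Lemma 3.1.

For necessity, let $p\in\mathcal P$ and $\epsilon\in C$, and put $K:=\{y\mid p(-y)\le0\}$. This is a half-space if $p$ is linear. The point $\bar y:=\epsilon$ belongs to $K$ and satisfies (2) with $z=0$. Hence $\bar y\in\epsilon\text{-GPE}(K,C)$.

If $\bar y\in\epsilon\text{-HE}(K,B)$, then $p>0$ on $B+V$ for some $V\in\mathcal V$. Taking $c\in V\cap C\setminus\{0\}$, we obtain
$$p(b)\ge p(b-c)+p(c)>p(c)>0,\quad\forall b\in B. \qquad\square$$

**Remark 3.1** The proof shows that if a base is not best, then it loses a point for every prescribed $\epsilon\in C$. The same holds for convex sets.

**Remark 3.2** Theorem 4.2 in [9] derives ϵ-Henig proper efficiency from (2) with $p\in C^{+i}$. It is correct for the flat base constructed in its proof. For a base fixed beforehand, it holds for all problems exactly when that base is best for convex sets.

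**Example 3.1** In $\ell^\infty$ with its usual cone, let $B$ be the flat base defined by $\sum2^{-n}y_n$. It contains $2^n$ times the $n$th unit vector. Hence the strictly positive functional $\sum4^{-n}y_n$ is not in $B^{st}$, and $B$ is not best for convex sets.

**Lemma 3.2** *Let $\varphi\in C^{+i}$, and let $(\psi_n)$ be an equicontinuous sequence in $C^+$ converging to $\varphi$ pointwise on $C$. If $\inf_B\psi_n=0$ for all $n$, then $B$ is not best. In particular, if each $\psi_n$ vanishes somewhere on $C\setminus\{0\}$, then no base is best.*

*Proof* Choose $b_n\in B$ and $t_n\in(0,1]$ with $\psi_n(b_n)+t_n\varphi(b_n)<1/n$. The function $p:=\inf_n(\psi_n+t_n\varphi)$ is finite, continuous and superlinear. At a point $c\in C\setminus\{0\}$, all the terms are positive and their lower limit is at least $\varphi(c)$. Thus $p\in\mathcal P$, while $\inf_Bp=0$. □

**Proposition 3.2** *If $\operatorname{int}(C)\ne\emptyset$, then the bases of $C$ and the sets $\epsilon\text{-HE}(K,B)$ and $\epsilon\text{-GPE}(K,C)$ do not change when $Y$ is given its finest locally convex topology.*

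*Proof* A finite superlinear function that is nonnegative on $C$ is concave and bounded below on an open set, hence continuous. So $\mathcal P$ and $C^{+i}$ do not change. Neither do the bases, which are characterized by $B^{st}\ne\emptyset$. Now apply Lemma 3.1. □

## 4 Best bases in Banach spaces

In this section, $Y$ is a Banach space with its norm topology, and $C$ is closed. We do not assume that $C$ has interior points or that $Y$ is separable.

We first show that, arbitrarily near a functional that does not attain its supremum, there are other such functionals that almost attain it at one fixed point. Step 2 of the proof is due to Pryce [18]. Step 4 follows Oja's proof [19] of Simons's inequality; see also [20]. The additional ingredient is the choice of $s$ in Step 3, which controls both the size of the perturbation and the gap at the fixed point.

**Lemma 4.1** *Let $D\subseteq Y$ be nonempty, closed, bounded and convex, and write $h(f):=\sup_Df$. Suppose that $f_0\in Y^*$ does not attain its supremum on $D$, and let $r>0$. Then there is $x_1\in D$ with the following property. For every $\delta>0$, there is $f\in Y^*$ that does not attain its supremum on $D$ and satisfies*
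$$\|f-f_0\|<r,\qquad h(f)-f(x_1)<\delta .$$

*Proof* *Step 1.* Put $R:=\sup_{x\in D}\|x\|$. Choose $x^{**}$ in the weak\* closure of $D$ in $Y^{**}$ with $x^{**}(f_0)=h(f_0)$. Since $D$ is weakly closed, $x^{**}\notin Y$. Fix $\theta$ and $\rho>0$ with
$$0<\theta<\operatorname{dist}(x^{**},Y),\qquad \rho(1+6R/\theta)<r .$$
By Lemma 2.1, there are $f_1\in Y^*$ and $x_1\in D$ with $\|f_1-f_0\|<\rho$ and $f_1(x_1)=h(f_1)$. Then $x^{**}(f_1)>h(f_1)-2R\rho$. Now let $\delta$ be given. We may assume that $\delta\le R\rho$.

For a finite-dimensional subspace $E\subseteq Y$, the norm of $x^{**}$ on $E^\perp$ equals $\operatorname{dist}(x^{**},E)$, which exceeds $\theta$. We can therefore choose alternately $g_n\in Y^*$, with $\|g_n\|\le1$ and $x^{**}(g_n)>\theta$, and $y_n\in D$ such that
$$\begin{aligned}&g_n(x_1)=0,\qquad g_n(y_m)=0\quad(m<n),\qquad g_n(y_m)>\theta\quad(m\ge n),\\ &f_1(y_m)>h(f_1)-2R\rho .\end{aligned}\tag{3}$$

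*Step 2.* Let $W$ be the closed linear span of $f_1$ and the $g_n$. We pass to a subsequence of $(g_n,y_n)$ for which
$$\sup_D\,(v-\limsup g_n)=\sup_D\,(v-\liminf g_n),\quad\forall v\in W. \tag{4}$$
To obtain it, let $(v_j)$ list a countable dense subset of $W$, with each element repeated infinitely often. Put $N_0:=\mathbb N$. Given an infinite set $N_{j-1}$, choose $x'_j\in D$ at which $v_j-\liminf_{n\in N_{j-1}}g_n$ is within $1/j$ of its supremum on $D$. Then choose an infinite $N_j\subseteq N_{j-1}$ along which $g_n(x'_j)$ converges to this lower limit. For the diagonal subsequence,
$$\sup_D\,(v_j-\limsup g_n)\ge\sup_D\,(v_j-\liminf g_n)-1/j .$$
This gives (4) by density. The relations (3) are preserved.

Let $G_k$ be the norm-closed convex hull of $\{g_n\mid n\ge k\}$. Call $w$ *admissible* if it is a weak\* cluster point of a sequence whose $k$th term lies in $G_k$. Such a $w$ has norm at most $1$ and lies between $\liminf g_n$ and $\limsup g_n$. In particular, it vanishes at $x_1$ and at every $y_m$. By (4),
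$$h(v-\lambda w)\text{ is the same for all admissible }w,\quad\forall v\in W,\ \forall\lambda\ge0. \tag{5}$$
Fix an admissible $w_0$.

*Step 3.* For $s\ge0$, put
$$A_k(s):=\inf_{g\in G_k}h(f_1+s(g-w_0)),\qquad A(s):=\sup_kA_k(s).$$
The functions $A_k$ increase with $k$ and are $2R$-Lipschitz, and $A_k(0)=h(f_1)$. Hence $A$ is continuous and $A(0)=h(f_1)$. Evaluating finite convex combinations of the $g_n$ at $y_m$ for large $m$, we obtain from (3)
$$A(s)\ge h(f_1)-2R\rho+s\theta .$$
By the intermediate value theorem, there is $s\in(0,3R\rho/\theta]$ with $A(s)=h(f_1)+\delta/2$.

Fix this $s$, and write $u(g):=f_1+s(g-w_0)$. Choose $k_0$ with $A_{k_0}(s)>h(f_1)+\delta/4$. For each $k\ge1$, choose $\tilde g_k\in G_{k_0+k}$ with $h(u(\tilde g_k))<h(f_1)+3\delta/4$. Let $\Sigma_k$ be the norm-closed convex hull of $\{\tilde g_n\mid n\ge k\}$. Then $\Sigma_k\subseteq G_{k_0+k}$, and
$$h(f_1)+\delta/4<h(u(g))\le h(f_1)+3\delta/4,\quad\forall g\in\Sigma_1. \tag{6}$$

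*Step 4.* Put $\sigma_0:=0$. Choose $g'_k\in\Sigma_k$ inductively so that $\sigma_k:=\sigma_{k-1}+2^{-k}u(g'_k)$ satisfies
$$h(\sigma_k)\le\inf_{g\in\Sigma_k}h(\sigma_{k-1}+2^{-k}u(g))+4^{-k}\delta/8 .$$
Put $g''_k:=\sum_{j\ge k}2^{k-1-j}g'_j\in\Sigma_k$ and $\sigma:=\lim\sigma_k=u(g''_1)$. Since
$$\sigma_{k-1}+2^{-k}u(g''_k)=\tfrac12(\sigma_{k-1}+\sigma),$$
we have $h(\sigma_k)\le\frac12h(\sigma_{k-1})+\frac12h(\sigma)+4^{-k}\delta/8$. Equivalently,
$$2^k(h(\sigma)-h(\sigma_k))\ge2^{k-1}(h(\sigma)-h(\sigma_{k-1}))-2^{-k}\delta/8 .$$
By induction and (6),
$$2^k(h(\sigma)-h(\sigma_k))\ge h(\sigma)-\delta/8>h(f_1)+\delta/8. \tag{7}$$

Let $w$ be a weak\* cluster point of $(g''_k)$. It is admissible. Define
$$f:=f_1+s(g''_1-w),\qquad \tau_k:=\sigma_k+s(1-2^{-k})(w_0-w).$$
These are obtained from $\sigma$ and $\sigma_k$ by replacing $w_0$ with $w$. By (5), $h(f)=h(\sigma)$ and $h(\tau_k)=h(\sigma_k)$.

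Suppose that $f(x)=h(f)$ for some $x\in D$. Then (7) gives, for every $k$,
$$f_1(x)+s(g''_{k+1}(x)-w(x))=2^k(f(x)-\tau_k(x))>h(f_1)+\delta/8 .$$
Since $w(x)$ is a cluster value of $(g''_k(x))$, it follows that $f_1(x)\ge h(f_1)+\delta/8$. This is impossible, so $f$ does not attain its supremum.

Finally, $f(x_1)=h(f_1)$, so (6) gives $h(f)-f(x_1)\le3\delta/4$. Moreover, $\|f-f_0\|<\rho+2s<r$. □

**Theorem 4.1** *Let $B$ be any subset of $C\setminus\{0\}$ with $\operatorname{cone}(B)=C$. If $\inf_B\varphi>0$ for every $\varphi\in C^{+i}$, then every flat base of $C$ is weakly compact.*

*Proof* Put $\mu(\varphi):=\inf\{\varphi(c)\mid c\in C,\ \|c\|=1\}$, which is a continuous function on $Y^*$, and
$$\mathcal N:=\{\varphi\in C^{+i}\mid\mu(\varphi)=0\}.$$
We first prove that $\mathcal N=\emptyset$.

For $k\ge1$, let $O_k$ be the set of $\varphi\in Y^*$ for which there is $t>0$ with
$$\varphi(b)\ge t\|b\|\quad\text{whenever }b\in B\text{ and }\|b\|\le k .$$
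Each $O_k$ is norm open. Since $B$ generates $C$, we have $\bigcap_kO_k\subseteq C^{+i}$. The reverse inclusion follows from the hypothesis, with $t=k^{-1}\inf_B\varphi$. Hence $\mathcal N$ is a $G_\delta$ subset of $Y^*$, and so a Baire space.

By the hypothesis again, $\mathcal N$ is the union of the relatively closed sets $\{\varphi\in\mathcal N\mid\inf_B\varphi\ge1/k\}$. Suppose that $\mathcal N\ne\emptyset$. Then there are $\varphi_0\in\mathcal N$ and $r,t>0$ such that $\inf_B\varphi\ge t$ for all $\varphi$ in
$$U:=\{\varphi\in\mathcal N\mid\|\varphi-\varphi_0\|<r\}.$$
Every nonzero element of $C$ has a positive multiple in $B$. Therefore
$$\inf_{\varphi\in U}\varphi(c)>0,\quad\forall c\in C\setminus\{0\}. \tag{8}$$

*Case 1: $\mu=0$ on $C^+$.* Take $0<\rho<\min\{1,r/2\}$ and $c\in C$ with $\|c\|=1$ and $\varphi_0(c)<\rho^2$. Apply Lemma 2.1 to $C$ and $-\varphi_0$. Since $C$ is a cone, we obtain $\varphi_1\in C^+$ and $c_1\in C\setminus\{0\}$ with $\varphi_1(c_1)=0$ and $\|\varphi_1-\varphi_0\|<r/2$. For all small $s>0$, the functional $\varphi_1+s\varphi_0$ belongs to $U$. Its value at $c_1$ tends to $0$ with $s$, contradicting (8).

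*Case 2: $\mu(\varphi_*)>0$ for some $\varphi_*\in C^+$.* The base $D:=B_{\varphi_*}$ is closed and bounded. A functional belongs to $\mathcal N$ iff its infimum on $D$ equals $0$ and is not attained. With $h$ as in Lemma 4.1, consider the norm-continuous map
$$f\mapsto h(f)\varphi_*-f .$$
It sends $f_0:=-\varphi_0$ to $\varphi_0$. It sends every functional that does not attain its supremum on $D$ into $\mathcal N$. The image of $f$ takes the value $h(f)-f(x)$ at $x\in D$. Lemma 4.1, applied with a sufficiently small radius, therefore gives $x_1\in D$ with $\inf_{\varphi\in U}\varphi(x_1)=0$. This again contradicts (8).

Thus $\mathcal N=\emptyset$. Let $\varphi\in C^{+i}$. Then $\mu(\varphi)>0$, so $B_\varphi$ is closed and bounded. For $f\in Y^*$, the functional $(\sup_{B_\varphi}f)\varphi-f$ belongs to $C^+$ and has $\mu=0$. It is therefore not strictly positive, which means that $f$ attains its supremum on $B_\varphi$. By Lemma 2.2, $B_\varphi$ is weakly compact. □

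**Remark 4.1** For bounded $B$, the hypothesis says at once that $\mathcal N=\emptyset$, and Theorem 4.1 reduces to the result in [10] and [11, Proposition 4.4]. The last paragraph of the proof recovers that case. In Theorem 4.1, the points of $B$ may lie arbitrarily far out on the rays of $C$.

**Theorem 4.2** *For a closed convex cone $C$ with a base in a Banach space, the following statements are equivalent:*

(i) *some base of $C$ is best for convex sets;*

(ii) *$C$ has a weakly compact base;*

(iii) *every base of $C$ is best for convex sets.*

*Proof* Theorems 3.1 and 4.1 show that (i) implies (ii), and (iii) clearly implies (i).

Let $D$ be a weakly compact base and $B$ any base. Since $D$ is bounded and $B$ is bounded away from $0$, there is $\lambda_0>0$ with $B\subseteq[\lambda_0,\infty)D$. Each $\varphi\in C^{+i}$ has a positive minimum on $D$, so $\varphi\in B^{st}$. Thus (ii) implies (iii). □

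**Theorem 4.3** *For a closed convex cone $C$ with a base in a Banach space, the following statements are equivalent:*

(i) *some base of $C$ is best;*

(ii) *$C$ has a compact base;*

(iii) *every base of $C$ is best.*

*Proof* Each $p\in\mathcal P$ has a positive minimum on a compact base. Hence (ii) implies (iii) as above, and (iii) implies (i).

Assume (i), and fix $\varphi\in C^{+i}$. By Theorems 3.1 and 4.1, $D:=B_\varphi$ is weakly compact. Suppose that $D$ is not compact. By the Eberlein–Šmulian theorem, there are $\rho>0$ and points $d_n\in D$ converging weakly to some $d\in D$, with $\|d_n-d\|\ge\rho$. Choose $g_n\in Y^*$ with $\|g_n\|=1$ and $g_n(d_n-d)\ge\rho$. By Lemma 2.3, we may assume that $g_n\to g\in Y^*$ pointwise on $D$. Then
$$(g_n-g)(d_n)=g_n(d_n-d)+g_n(d)-g(d_n)\ge\rho-o(1).$$
After discarding finitely many terms, we have $m_n:=\max_D(g_n-g)\ge\rho/2$.

The functionals $\psi_n:=\varphi-(g_n-g)/m_n$ form a bounded sequence in $C^+$ and converge to $\varphi$ pointwise on $C$. Each of them vanishes at a point of $D$. By Lemma 3.2, no base is best, which contradicts (i). □

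**Corollary 4.1** *Suppose in addition that $\operatorname{cor}(C)\ne\emptyset$, and use the algebraic definitions of [9]. Then $C$ has a base that is best for convex sets iff $Y$ is reflexive and $C$ has a norm-bounded base. It has a best base iff $Y$ is finite-dimensional.*

*Proof* By Baire's theorem, $\operatorname{int}(C)\neq\emptyset$, so Proposition 3.2 applies. If $D$ is a base, then $[0,1]D$ contains a ball. So a weakly compact base forces reflexivity, and a compact base forces finite dimension. Conversely, the closure of a bounded base is a weakly compact base when $Y$ is reflexive, and a closed pointed cone in finite dimension has a compact base. Apply Theorems 4.2 and 4.3. □

Theorem 4.1 can also be stated without cones.

**Corollary 4.2** *Let $D$ be a closed bounded convex set in a Banach space $X$ that is not weakly compact, and let $\eta:D\to(0,\infty)$ be an arbitrary function. Then there is $f\in X^*$ that does not attain its supremum on $D$ and satisfies*
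$$\inf_{x\in D}\frac{\sup_Df-f(x)}{\eta(x)}=0 .$$

*Proof* We may assume that $\eta\le1$. In $\mathbb R\times X$, apply Theorem 4.1 to the closed cone generated by $\{1\}\times D$ and to $B:=\{(1,x)/\eta(x)\mid x\in D\}$. We obtain $t\in\mathbb R$ and $f\in X^*$ with $t-f>0$ on $D$ and $\inf_D(t-f)/\eta=0$. Since $\eta\le1$, necessarily $t=\sup_Df$. □

**Remark 4.2** The case of constant $\eta$ is James's theorem. The one-sided and conic versions of that theorem [21, 22] impose sign conditions on the functional. Corollary 4.2 instead prescribes how closely it approaches its supremum.

One cannot, in general, prescribe countably many functions $\eta$ at once. The reason is essentially an observation in [23]. Let $D$ be the unit ball of a nonreflexive locally uniformly rotund space. For $\|x\|<1$, put $\eta_k(x):=1-\|x\|$. For $\|x\|=1$, choose $\eta_k(x)>0$ such that $y\in D$ and $\|x+y\|>2-2\eta_k(x)$ imply $\|x-y\|<1/k$. Suppose that $\|f\|=1$ and that, for each $k$, we have $1-f(x)<\eta_k(x)$ for some $x\in D$. Then $f$ determines slices of $D$ of arbitrarily small diameter, so it attains its norm.

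## 5 Best bases in linear spaces

We now turn to the algebraic setting of [9]. In this section, $Y$ is a linear space, $C$ is vectorially closed, and $e\in\operatorname{cor}(C)$. Then
$$\|y\|_e:=\inf\{t>0\mid te\pm y\in C\}$$
is a norm for which $C$ is closed and $e$ is an interior point of $C$. Each $\psi\in C^+$ has norm $\psi(e)$. By Proposition 3.2, we may use this norm when convenient. It need not be complete.

**Theorem 5.1** *Under the assumptions of this section, the set $\epsilon\text{-HE}(K,B)$ is independent of $B$, for all $K\subseteq Y$ and $\epsilon\in C$, iff $Y$ is finite-dimensional.*

*Proof* Independence means that every base is best. In finite dimension, this follows from Theorem 4.3.

Conversely, suppose that every base is best, and fix $\varphi\in C^{+i}$. For $\psi\in C^+$, Theorem 3.1 applied to $B_{\varphi+\psi}$ gives $t>0$ with $\varphi\ge t(\varphi+\psi)$ on $C$. So every $\psi\in C^+$ is bounded on $B_\varphi$.

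It follows that $B_\varphi$ is norm bounded. Otherwise, there are $b_n\in B_\varphi$ with $4^ne-b_n\notin C$. Separation gives $\chi_n\in C^+$ with $\chi_n(e)=1$ and $\chi_n(b_n)>4^n$. Then $\sum2^{-n}\chi_n\in C^+$ is unbounded on $B_\varphi$, a contradiction.

Suppose that $Y$ is infinite-dimensional, and take a weak\* null sequence $(g_n)$ of norm-one functionals from Lemma 2.4. Changing signs, we may assume that
$$m_n:=\sup_{B_\varphi}|g_n|=\sup_{B_\varphi}g_n .$$
For $\|y\|_e\le1$, the decomposition $2y=(e+y)-(e-y)$ gives $|g_n(y)|\le m_n\varphi(e)$. Hence $m_n\ge1/\varphi(e)$. Lemma 3.2, applied to $\psi_n:=\varphi-g_n/m_n$, shows that $B_\varphi$ is not best. This is a contradiction. □

**Lemma 5.1** *Let $E$ be a finite-dimensional subspace containing $e$, and let $y\notin E$. Let $\varphi$ be a linear functional on $E$ that is positive on $(C\cap E)\setminus\{0\}$. Then $\varphi$ has a positive extension to $E+\mathbb Ry$ that vanishes at a nonzero point of $C$ and is a pointwise limit of strictly positive extensions.*

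*Proof* Put
$$a^+:=\inf\{\varphi(x)\mid x\in E,\ x-y\in C\},\qquad a^-:=\sup\{\varphi(x)\mid x\in E,\ y-x\in C\}.$$
Both constraint sets are nonempty and closed. They lie in translates of $C\cap E$ and $-(C\cap E)$, respectively. The sublevel sets of $\varphi$ on $C\cap E$ are compact, so the extrema are attained, say at $x^+$ and $x^-$. Since
$$x^+-x^-=(x^+-y)+(y-x^-)\in C\setminus\{0\},$$
we have $a^-<a^+$.

Let $a^-<a<a^+$, and let $x+ty\in C\setminus\{0\}$ with $x\in E$. If $t>0$, then $-\varphi(x)/t\le a^-$. If $t<0$, then $\varphi(x)/|t|\ge a^+$. If $t=0$, then $\varphi(x)>0$. In each case $\varphi(x)+ta>0$, so the extension with value $a$ at $y$ is strictly positive. Letting $a$ increase to $a^+$, we obtain a positive extension vanishing at $x^+-y$. □

**Theorem 5.2** *Under the assumptions of this section, the following statements hold.*

(i) *If $\dim Y=\aleph_0$, then no base is best for convex sets.*

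(ii) *If $(Y,\|\cdot\|_e)$ is separable and infinite-dimensional, then no base is best.*

*Proof* (i) Let $B$ be a base. Write $Y=\bigcup_nE_n$, where the $E_n$ increase, $E_0=\mathbb Re$ and $\dim E_n=n+1$. Put $\varphi(e):=1$. By Lemma 5.1, we can extend $\varphi$ successively to each $E_n$ so that it stays strictly positive and $\varphi(b_n)<1/n$ for some $b_n\in B\cap E_n$. Then $\varphi\in C^{+i}\setminus B^{st}$, and Theorem 3.1 applies.

(ii) Fix $\varphi\in C^{+i}$ and increasing finite-dimensional subspaces $E_n\ni e$ with dense union. By Lemmas 5.1 and 2.5, there is $\psi_n\in C^+$ that agrees with $\varphi$ on $E_n$ and vanishes at a nonzero point of $C$. All the $\psi_n$ have norm $\varphi(e)$, so they converge pointwise to $\varphi$. Apply Lemma 3.2. □

In contrast with these results, any flat base extends to a best base once $\aleph_1$ dimensions are added.

**Theorem 5.3** *Let $Y_0$ be a linear space. Let $C_0\subseteq Y_0$ be a vectorially closed convex cone with nonempty algebraic interior and a flat base $B_0$. Then there are a linear space $Y\supseteq Y_0$ with $\dim(Y/Y_0)=\aleph_1$, a vectorially closed pointed convex cone $C\subseteq Y$ with $\operatorname{cor}(C)\neq\emptyset$, and a flat base $B$ of $C$, such that $C\cap Y_0=C_0$, $B\cap Y_0=B_0$, and*
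$$\epsilon\text{-HE}(K,B)=\epsilon\text{-GPE}(K,C)=\epsilon\text{-BE}(K,C),\quad\forall K\subseteq Y,\ \forall\epsilon\in C. \tag{9}$$

*Proof* Let $\varphi_0$ define $B_0$, and take $e_0\in\operatorname{cor}(C_0)$ with $\varphi_0(e_0)=1$. Let $\omega_1$ be the first uncountable ordinal. Let $Y$ consist of the pairs $u=(y,a)$, where $y\in Y_0$ and $a=(a_\beta)_{\beta<\omega_1}$ is a finitely supported real family. We identify $y\in Y_0$ with $(y,0)$. For $\alpha\le\omega_1$, put
$$s_\alpha(u):=\varphi_0(y)+\sum_{\beta<\alpha}a_\beta .$$
Define $\varphi:=s_{\omega_1}$ and
$$C:=\left\{u=(y,a)\ \middle|\ y\in C_0,\ \ s_{\alpha+1}(u)\ge\tfrac12s_\alpha(u)\ \ \forall\alpha<\omega_1\right\}.$$

This is a vectorially closed convex cone with $C\cap Y_0=C_0$. For each $u$, the numbers $s_\alpha(u)$ take only finitely many values. Since $s_\alpha(e_0,0)=1$ for all $\alpha$, it follows that $e:=(e_0,0)\in\operatorname{cor}(C)$.

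Let $u=(y,a)\in C$, and let $m$ be the size of the support of $a$. The function $\alpha\mapsto s_\alpha(u)$ starts at $\varphi_0(y)\ge0$. It changes only at $m$ steps $\alpha\to\alpha+1$, and at each of them it keeps at least half of its value. Hence
$$\varphi(u)\ge2^{-m}s_\alpha(u)\ge0,\quad\forall\alpha\le\omega_1 .$$
If $\varphi(u)=0$, then all $s_\alpha(u)$ vanish, so $y=0$ and $a=0$. Thus $\varphi\in C^{+i}$, and $C$ is pointed. Put $B:=B_\varphi$. Clearly $B\cap Y_0=B_0$.

We claim that
$$\text{for every sequence }(b_n)\text{ in }B,\text{ there is }c\in C\setminus\{0\}\text{ with }b_n-c\in C\text{ for all }n. \tag{10}$$
The union of the supports of the second components of the $b_n$ is countable. Choose $\gamma<\omega_1$ above all its elements. Then $s_\alpha(b_n)=\varphi(b_n)=1$ for all $\alpha\ge\gamma$. Let $c:=(0,a)$, where $a_\gamma=\frac12$ and all other coordinates vanish. We have $s_\alpha(c)=0$ for $\alpha\le\gamma$ and $s_\alpha(c)=\frac12$ for $\alpha>\gamma$, so $c\in C\setminus\{0\}$. Moreover,
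$$s_\alpha(b_n-c)=s_\alpha(b_n)\quad(\alpha\le\gamma),\qquad s_\alpha(b_n-c)=\tfrac12\quad(\alpha>\gamma).$$
Since $s_\gamma(b_n)=1$, all the defining inequalities hold for $b_n-c$. This proves (10).

In view of (1), which is [9, Remark 3.4], it remains to show that $\epsilon\text{-BE}(K,C)\subseteq\epsilon\text{-HE}(K,B)$. Let $\bar y\in K\setminus\epsilon\text{-HE}(K,B)$, and put $z:=\bar y-\epsilon$. For $n\ge2$, the set $V_n:=\{v\mid e/n\pm v\in C\}$ is balanced, absorbent and convex. Hence there are $b_n\in B$, $v_n\in V_n$, $y_n\in K$ and $\lambda_n\ge0$ with
$$-(b_n+v_n)=\lambda_n(y_n-z).$$
Since $\varphi(b_n+v_n)\ge1-1/n>0$, we have $\lambda_n>0$. With $c$ as in (10),
$$-c+e/n=\lambda_n(y_n-z)+(b_n-c)+(e/n+v_n)\in\operatorname{cone}(K+C-z).$$
Therefore $-c\in\operatorname{vcl}(\operatorname{cone}(K+C-z))$, and $\bar y\notin\epsilon\text{-BE}(K,C)$. □

**Corollary 5.1** *Consider linear spaces ordered by vectorially closed convex cones with a base and nonempty algebraic interior. The least infinite dimension in which a best base can exist is $\aleph_1$. The same is true of bases that are best for convex sets.*

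*Proof* Combine Theorem 5.2(i) with Theorem 5.3 for $Y_0=\mathbb R$ and $C_0=[0,\infty)$. □

**Remark 5.1** The construction does not use the continuum hypothesis. In its finest locally convex topology, the space in Theorem 5.3 is complete and $C$ is closed. Bounded sets are finite-dimensional in this topology, so $C$ has no weakly compact base. Thus Theorems 4.2 and 4.3 do not extend to all complete locally convex spaces.

**Remark 5.2** Without closedness, best bases are easy to find. If $C=\operatorname{cor}(C)\cup\{0\}$ and $e\in\operatorname{cor}(C)$, then $e+C$ is a base on which every $p\in\mathcal P$ is at least $p(e)$. The point of Theorem 5.3 is that (9) holds for a vectorially closed cone.

## 6 Conclusions

For closed cones in Banach spaces, no choice of base can make up for a lack of compactness. A best base exists only when the cone has a compact base, and a base that is best for convex sets exists only when it has a weakly compact one. In those cases, every base has the corresponding property. For vectorially closed cones with nonempty algebraic interior in linear spaces, the order property (10) can take the place of compactness, and the chain (1) can collapse in dimension $\aleph_1$ but not in dimension $\aleph_0$. We do not know whether Theorems 4.2 and 4.3 hold in Fréchet spaces.
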